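\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\qedsymbol}{$\diamondsuit$}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cL{\mathcal{L}}
\def\cD{\mathcal{D}}
\def\cK{\mathcal{K}}
\def\eps{\varepsilon}
\DeclareMathOperator{\vect}{vec}

\title{A short proof of the dwell-time conditions for the mean-square stability of stochastic linear impulsive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a finite-dimensional linear time-invariant impulsive system with no input, with multiplicative noise in the flow and in the jumps, and with deterministic impulse times. A theorem of Briat states that, under constant dwell-time, mean-square asymptotic stability is equivalent to a spectral condition, to a Lyapunov inequality and to each of two clock-dependent matrix inequality conditions. We prove the full theorem by one cycle of five short implications. Stability yields the clock-dependent condition through a finite sum, and the Lyapunov inequality yields the spectral condition through a single norm estimate. The argument needs no intersample Gr\"onwall bound, no passage from asymptotic to exponential stability, no infinite-horizon construction and no separate treatment of nonsymmetric matrices. The same steps recover Briat's sufficient conditions under ranged and minimum dwell-time.
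\end{abstract}

\section{Introduction}

Impulsive systems combine a continuous flow with instantaneous jumps, and they contain switched and sampled-data systems as special cases. Their stability is often studied under constraints on the dwell-time, the time that separates two jumps. Minimum dwell-time conditions for switched systems were given by Geromel and Colaneri \cite{GC}. Clock-dependent conditions, which are affine in the Lyapunov variable and suitable for design, were developed for deterministic impulsive systems in \cite{B13}. Briat \cite{B16} extended them to systems with multiplicative noise. The central result of that paper, Theorem~5 in its arXiv version, is the equivalence of five statements under constant dwell-time.

The proof in \cite{B16} establishes four equivalences. It controls the state between impulses by a Gr\"onwall estimate, passes from asymptotic to exponential stability, and builds a Lyapunov matrix as an infinite series along an auxiliary matrix-valued impulsive system. The spectral condition is obtained by vectorizing that system. This last step needs a further argument, since the auxiliary system evolves on symmetric matrices while the spectral condition concerns all matrices.

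Later works place the result in wider settings. Time-varying systems on the positive semidefinite cone are treated in \cite{B21} by copositive Lyapunov functions. Covariance systems on Hilbert spaces are treated in \cite{B26} by an impulsive Datko lemma, and constant dwell-time is the subject of \cite[Theorem~4.5]{B26}. Both works characterize exponential stability on spaces of self-adjoint operators. For discrete-time systems with i.i.d.\ coefficients, Hosoe and Hagiwara \cite{HH} prove that asymptotic, exponential and quadratic mean-square stability coincide. Moussa et al.\ \cite[Lemmas~1 and~2]{MPHF} supply the passage from symmetric to general matrices, using a Kraus representation, a singular value decomposition and Gelfand's formula. See \cite{Lot} for related spectral bounds. The link between the spectral radius of a positive map and a Lyapunov inequality is classical \cite{Sch}, and \cite{Pas} gives a recent account in which the Lyapunov matrix comes from a geometric series.

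The purpose of this note is to prove the theorem of \cite{B16} without these intermediate results. We change which implications are proved. Stability is used only to find one instant at which the second moment has been halved, and a finite sum then solves the clock-dependent inequalities. The Lyapunov inequality is never applied along trajectories. It is used once, to show that the one-period map contracts a norm on all complex matrices, which is enough for the spectral condition. Stability is then read off an exact formula for the second moment.

The theorem is Briat's, and the individual devices have precedents. The finite sum is the construction of Geiselhart, Gielen, Lazar and Wirth \cite{GGLW}. The norm estimate is an elementary form of the principle, due to Russo and Dye \cite{RD}, that a positive map attains its norm at the identity. The link between the Lyapunov inequality and the clock-dependent conditions follows \cite{B13,B16}. What is offered here is the shorter route through the five statements. It takes for granted only the basic theory of linear It\^o equations and the fact that the powers of a Schur stable matrix tend to zero.

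\medskip
\noindent\textbf{Outline:} Section~\ref{sec:prelim} describes the system and computes its second moments. Section~\ref{sec:stab} proves the constant dwell-time theorem and then the ranged and minimum dwell-time theorems. The relaxation and stabilization results of \cite{B16} are not revisited.

\medskip
\noindent\textbf{Notations:} We write $\mathbb{N}=\{1,2,\ldots\}$, $\mathbb{S}^n$ for the real symmetric $n\times n$ matrices and $\mathbb{S}^n_{\succ0}$ for the positive definite ones. The Euclidean norm is $\|\cdot\|_2$. The superscript $T$ is the transpose, without conjugation. The Kronecker product is $\otimes$, and $A\oplus A=A\otimes I+I\otimes A$. A matrix is Schur stable if all its eigenvalues have modulus less than one. Composition of linear maps is written as a product.

\section{Preliminaries}\label{sec:prelim}

Let $A,E_c,J,E_d\in\R^{n\times n}$ and let $0=t_0<t_1<\cdots$ be deterministic times tending to infinity. We study the system of \cite{B16} with its inputs set to zero:
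\begin{equation}\label{eq:syst}
\begin{aligned}
dx(t)&=Ax(t)\,dt+E_cx(t)\,dW(t), && t\ne t_k,\\
x(t_k^+)&=(J+\nu(k)E_d)\,x(t_k), && k\in\mathbb{N},\\
x(0)&=x_0\in\R^n .
\end{aligned}
\end{equation}
Trajectories are left-continuous, so $x(t_k)$ is the state before the jump. The process $W$ is a scalar Wiener process whose increments after $t_k$ are independent of the past, including the jump at $t_k$. Each $\nu(k)$ has mean zero and variance one and is independent of $x(t_k)$. The dwell-times are $T_k=t_{k+1}-t_k$. They will be constrained only for $k\ge1$, so the first impulse time $t_1>0$ is arbitrary.

\begin{define}
The system \eqref{eq:syst} is mean-square asymptotically stable if, for every $x_0$, $\E[\|x(t)\|_2^2]$ tends to $0$ as $t\to\infty$.
\end{define}

Let $\Phi$ solve $d\Phi=A\Phi\,dt+E_c\Phi\,dW$ with $\Phi(0)=I$. This equation has a unique solution, whose moments of every order are bounded on bounded intervals \cite[Chapter~2]{Mao}. Put $\Xi_Z(\theta)=\Phi(\theta)^TZ\Phi(\theta)$ and define linear maps on $\mathbb{C}^{n\times n}$ by
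\[
\cL(Z)=A^TZ+ZA+E_c^TZE_c,\qquad \cD(Z)=J^TZJ+E_d^TZE_d,\qquad \cK_\theta=\cD\,e^{\theta\cL}.
\]
Let also $G_\theta=\Phi(\theta)(J+\nu E_d)$, where $\nu$ is independent of $W$ and has mean zero and variance one.

\begin{lemma}\label{lem:moments}
For $Z\in\mathbb{C}^{n\times n}$ and $\theta\ge0$,
\begin{equation}\label{eq:rep}
e^{\theta\cL}(Z)=\E[\Xi_Z(\theta)],\qquad \cK_\theta(Z)=\E[G_\theta^TZG_\theta].
\end{equation}
For $k\in\mathbb{N}$ and $\tau\in(0,T_k]$,
\begin{equation}\label{eq:moment}
\E[\|x(t_k+\tau)\|_2^2]=x_0^T\,\big(e^{t_1\cL}\,\cK_{T_1}\cdots\cK_{T_{k-1}}\,\cK_\tau\big)(I)\,x_0 .
\end{equation}
\end{lemma}

\begin{proof}
It\^o's product rule gives $d(\Phi^TZ\Phi)=\Phi^T\cL(Z)\Phi\,dt+\Phi^T(E_c^TZ+ZE_c)\Phi\,dW$, and the stochastic integral has mean zero by the moment bounds. The maps $F_\theta:Z\mapsto\E[\Xi_Z(\theta)]$ therefore satisfy $F_\theta=\mathrm{id}+\int_0^\theta F_s\cL\,ds$, so $F_\theta=e^{\theta\cL}$. Since $\E[(J+\nu E_d)^TY(J+\nu E_d)]=\cD(Y)$ for every $Y$, the second identity in \eqref{eq:rep} follows.

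On $(t_k,t_{k+1}]$, the state is $x(t_k^+)$ multiplied by an independent copy of $\Phi$. Averaging over this copy and then over $\nu(k)$ gives
\[
\E[x(t_k+\tau)^TZx(t_k+\tau)]=\E[x(t_k^+)^Te^{\tau\cL}(Z)x(t_k^+)]=\E[x(t_k)^T\cK_\tau(Z)x(t_k)].
\]
Start from $Z=I$, apply this identity $k$ times and use $x(t_1)=\Phi(t_1)x_0$. This gives \eqref{eq:moment}.
\end{proof}

By \eqref{eq:rep} and the definition of $\cD$, the maps $e^{\theta\cL}$, $\cD$ and $\cK_\theta$ preserve $\mathbb{S}^n$ and its order $\preceq$ when $\theta\ge0$.

Clock-dependent functions $S$ are taken to be continuous and differentiable outside a finite set, with differential inequalities imposed wherever the derivative exists. Absolutely continuous functions, with inequalities almost everywhere, would serve equally well. We use only that such a function is nonincreasing when its derivative is nonpositive.

\section{Mean-square stability under dwell-time constraints}\label{sec:stab}

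\subsection{Constant dwell-time}

We begin with the main result, which is \cite[Theorem~5]{B16}.

\begin{theorem}\label{th:constant}
Let $\bar T>0$ and suppose that $T_k=\bar T$ for all $k\in\mathbb{N}$. The five statements below are equivalent.
\begin{enumerate}[(i)]
\item The system \eqref{eq:syst} is mean-square asymptotically stable.
\item With $\mathcal{A}=A\oplus A+E_c\otimes E_c$ and $\mathcal{J}=J\otimes J+E_d\otimes E_d$, the matrix $\mathcal{M}(\bar T)=\exp(\mathcal{A}\bar T)\mathcal{J}$ is Schur stable.
\item Some $P\in\mathbb{S}^n_{\succ0}$ satisfies
\[
\E[J^T\Xi_P(\bar T)J+E_d^T\Xi_P(\bar T)E_d]-P\prec0 .
\]
\item Some $S:[0,\bar T]\to\mathbb{S}^n$ with $S(0)\succ0$ and some $\eps>0$ satisfy
\[
-\dot S(\tau)+\cL(S(\tau))\preceq0\ \text{ on }[0,\bar T],\qquad \cD(S(\bar T))-S(0)+\eps I\preceq0 .
\]
\item Some $S:[0,\bar T]\to\mathbb{S}^n$ with $S(\bar T)\succ0$ and some $\eps>0$ satisfy
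\[
\dot S(\tau)+\cL(S(\tau))\preceq0\ \text{ on }[0,\bar T],\qquad \cD(S(0))-S(\bar T)+\eps I\preceq0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\cK=\cK_{\bar T}$ and $G=G_{\bar T}$. By \eqref{eq:rep}, the inequality in (iii) is $\cK(P)\prec P$. Since $\vect(X^TZY)=(Y\otimes X)^T\vect(Z)$, the maps $\cL$, $\cD$ and $\cK$ have matrices $\mathcal{A}^T$, $\mathcal{J}^T$ and $\mathcal{M}(\bar T)^T$. Thus (ii) says that $\cK$ is Schur stable on $\mathbb{C}^{n\times n}$.

\smallskip
\noindent\textbf{Proof that (i) $\Rightarrow$ (iv).} By \eqref{eq:moment} with $\tau=\bar T$, the quadratic forms of the symmetric matrices $e^{t_1\cL}\cK^k(I)$ tend to zero at every $x_0$. Hence these matrices tend to zero, and so does $\cK^k(I)$, because $e^{t_1\cL}$ is invertible. Choose $N\ge1$ with $\cK^N(I)\preceq I/2$ and set
\[
P=I+\cK(I)+\cdots+\cK^{N-1}(I)\succeq I,\qquad S(\tau)=e^{\tau\cL}(P).
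\]
Then $S(0)\succ0$, $\dot S=\cL(S)$ and $\cD(S(\bar T))-S(0)=\cK(P)-P=\cK^N(I)-I\preceq-I/2$.

\smallskip
\noindent\textbf{Proof that (iv) $\Rightarrow$ (v).} Replace $S(\tau)$ by $S(\bar T-\tau)$.

\smallskip
\noindent\textbf{Proof that (v) $\Rightarrow$ (iii).} Take $P=S(\bar T)$. The function $e^{\tau\cL}(S(\tau))$ has derivative $e^{\tau\cL}(\dot S+\cL(S))\preceq0$, so $e^{\bar T\cL}(P)\preceq S(0)$. Applying $\cD$ gives $\cK(P)\preceq\cD(S(0))\preceq P-\eps I$.

\smallskip
\noindent\textbf{Proof that (iii) $\Rightarrow$ (ii).} Choose $q\in(0,1)$ with $\cK(P)\preceq qP$, and define a norm on $\mathbb{C}^{n\times n}$ by
\[
\|Z\|_P=\max\{|u^TZv|:\ u,v\in\R^n,\ u^TPu+v^TPv=1\}.
\]
By homogeneity, $|u^TZv|\le\|Z\|_P\,(u^TPu+v^TPv)$ for all real $u,v$. Applying this to the pair $Gu,Gv$ and using \eqref{eq:rep}, we get
\[
|u^T\cK(Z)v|=\big|\E[(Gu)^TZ(Gv)]\big|\le\|Z\|_P\,\big(u^T\cK(P)u+v^T\cK(P)v\big).
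\]
Therefore
\begin{equation}\label{eq:contraction}
\cK(P)\preceq qP\quad\Longrightarrow\quad\|\cK(Z)\|_P\le q\,\|Z\|_P\ \text{ for all }Z\in\mathbb{C}^{n\times n}.
\end{equation}
In particular, every eigenvalue of $\cK$ has modulus at most $q<1$.

\smallskip
\noindent\textbf{Proof that (ii) $\Rightarrow$ (i).} We have $\cK^{k-1}\to0$, and $\cK_\tau(I)$ is bounded for $\tau\in[0,\bar T]$. So \eqref{eq:moment} tends to zero as $k\to\infty$, uniformly in $\tau$.
\end{proof}

The order of the implications accounts for the savings. Statement (i) is the conclusion of only one step, and there the exact formula \eqref{eq:moment} already covers the times between impulses. It is the hypothesis of only one step, and there the telescoping sum needs no rate of decay. Statement (ii) is reached through a norm on all of $\mathbb{C}^{n\times n}$, so the spectrum on $\mathbb{S}^n$ never has to be compared with the full spectrum.

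\subsection{Ranged dwell-time}

The estimate \eqref{eq:contraction} holds for every $\cK_\theta$, with a norm that depends only on $P$. It therefore also applies when the dwell-time varies, and we obtain \cite[Theorem~6]{B16}.

\begin{theorem}\label{th:ranged}
For $0<T_{min}\le T_{max}<\infty$, the two statements below are equivalent.
\begin{enumerate}[(i)]
\item Some $P\in\mathbb{S}^n_{\succ0}$ satisfies $\cK_\theta(P)\prec P$ for all $\theta\in[T_{min},T_{max}]$.
\item Some $S:[0,T_{max}]\to\mathbb{S}^n$ with $S(0)\succ0$ and some $\eps>0$ satisfy $-\dot S+\cL(S)\preceq0$ on $[0,T_{max}]$ and $\cD(S(\theta))-S(0)+\eps I\preceq0$ for all $\theta\in[T_{min},T_{max}]$.
\end{enumerate}
Either of them implies that \eqref{eq:syst} is mean-square asymptotically stable whenever $T_k\in[T_{min},T_{max}]$ for all $k\in\mathbb{N}$.
\end{theorem}

\begin{proof}
If (ii) holds, the steps (iv) $\Rightarrow$ (v) $\Rightarrow$ (iii) above, applied on each interval $[0,\theta]$, give (i) with $P=S(0)$. If (i) holds, compactness provides one $q\in(0,1)$ such that $\cK_\theta(P)\preceq qP$ on $[T_{min},T_{max}]$. Then (ii) holds with $S(\tau)=e^{\tau\cL}(P)$ and $\eps=(1-q)\lambda_{\min}(P)$. Moreover, \eqref{eq:contraction} gives
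\begin{equation}\label{eq:product}
\|\cK_{T_1}\cdots\cK_{T_{k-1}}\cK_\tau(I)\|_P\le q^{k-1}\|\cK_\tau(I)\|_P .
\end{equation}
The last factor is bounded for $\tau\in[0,T_{max}]$, so \eqref{eq:moment} tends to zero uniformly in $\tau$.
\end{proof}

\subsection{Minimum dwell-time}

For unbounded dwell-times we add the monotonicity argument of \cite{GC}, as in \cite[Theorem~7]{B16}.

\begin{theorem}\label{th:minimum}
For $\bar T>0$, the three statements below are equivalent.
\begin{enumerate}[(i)]
\item Some $P\in\mathbb{S}^n_{\succ0}$ satisfies $\cL(P)\prec0$ and $\cK_\theta(P)\prec P$ for all $\theta\ge\bar T$.
\item Some $P\in\mathbb{S}^n_{\succ0}$ satisfies $\cL(P)\prec0$ and $\cK_{\bar T}(P)\prec P$.
\item Some $S:[0,\infty)\to\mathbb{S}^n$, constant on $[\bar T,\infty)$, satisfies $\cL(S(\bar T))\prec0$ and restricts on $[0,\bar T]$ to a solution of Theorem~\ref{th:constant}(v).
\end{enumerate}
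Any of them implies that \eqref{eq:syst} is mean-square asymptotically stable whenever $\bar T\le T_k<\infty$ for all $k\in\mathbb{N}$.
\end{theorem}

\begin{proof}
If $\cL(P)\prec0$, then $\frac{d}{d\theta}\cK_\theta(P)=\cK_\theta(\cL(P))\preceq0$, so $\cK_\theta(P)$ is nonincreasing on $[0,\infty)$. This proves (i) $\Leftrightarrow$ (ii). Given (ii), the function $S(\tau)=e^{\max(\bar T-\tau,0)\cL}(P)$ satisfies (iii) with $\eps=\lambda_{\min}(P-\cK_{\bar T}(P))$. The converse is the step (v) $\Rightarrow$ (iii) of Theorem~\ref{th:constant}.

For stability, choose $q\in(0,1)$ with $\cK_{\bar T}(P)\preceq qP$. By monotonicity, $\cK_\theta(P)\preceq qP$ for all $\theta\ge\bar T$, so \eqref{eq:product} holds. Its last factor is bounded, since $0\preceq\lambda_{\min}(P)\cK_\tau(I)\preceq\cK_\tau(P)\preceq\cD(P)$ for all $\tau\ge0$. We conclude by \eqref{eq:moment}.
\end{proof}

The conclusion also holds if there are only finitely many impulses. Indeed, $\cL(P)\preceq-cP$ for some $c>0$, so $e^{c\tau}e^{\tau\cL}(P)$ is nonincreasing and the flow after the last impulse is mean-square stable.

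\subsection{Examples}

Two examples explain the choices made in the proof.

\begin{example}
For $n\ge2$, the map $Z\mapsto Z-Z^T$ vanishes on $\mathbb{S}^n$. It thus preserves the order of $\mathbb{S}^n$ and is stable there, yet it has the eigenvalue $2$. Statement (ii) of Theorem~\ref{th:constant} therefore cannot follow from the behavior of $\cK$ on symmetric matrices alone. The use of two vectors $u,v$ in the norm $\|\cdot\|_P$ is what reaches the other eigenvalues.
\end{example}

\begin{example}
Take $t_k=k$, $E_c=E_d=0$ and
\[
A=\begin{bmatrix}-\ln4&0\\0&0\end{bmatrix},\qquad J=\begin{bmatrix}0&2\\1/2&0\end{bmatrix}.
\]
Then $\cK_1(I)=I/4$, so statement (iii) of Theorem~\ref{th:constant} holds with $P=I$. For $x_0=(1,0)^T$, however, $\|x(t_1^+)\|_2=1/8$ and $\|x(t_2^+)\|_2=1/4$. The Lyapunov inequality thus concerns the states just before the jumps, which is why Lemma~\ref{lem:moments} propagates $x(t_k)$. The decrease written for $x(t_k^+)$ in the proof in \cite{B16} should be read in this way. The statement of the theorem is unaffected.
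\end{example}

\section{Conclusion}

Briat's characterization of mean-square stability under constant dwell-time follows from one moment formula, one finite telescoping sum, one monotonicity argument and one norm estimate. The same steps give his sufficient conditions under ranged and minimum dwell-time. The proof uses finite dimension and time invariance, and it does not replace the more general theories of \cite{B21,B26}.

\end{document}
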